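# SHARP THRESHOLDS FOR PHYSICS LOSSES UNDER UNCERTAINTY REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compatibility training charges a prediction its smallest residual over a declared family of equations. For Darcy flow, this family is a ball of coefficients in a basis of permeability corrections. We ask which equations the loss still enforces when modes are added at a fixed radius. For nonnegative permeabilities with corrections in an $H^s$ ball, we compute the limiting loss exactly. The $L^2$ residual enforces the declared family when $s>1/2$. When $s\le 1/2$, which includes the Euclidean coefficient ball, it also accepts every anisotropic permeability lying below a declared one. The $H^{-1}$ residual enforces the declared family when $s\ge1$, and its limit is identically zero when $s<1$. Neither threshold depends on the radius or on the dimension $d\ge2$. We also determine the sharp order of the number of modes that a given radius can support. This rests on a perturbation estimate that requires no pointwise bound or sign condition on the permeability.

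## 1 INTRODUCTION

A physics-informed predictor can be trained against several plausible equations at once. Anonymous (2027) proposes the compatibility objective

$$\mathcal J(u)=\mathcal L_{\rm data}(u)+\lambda\min_{b\in\mathcal U}\|R_b(u)\|^2 .$$

In that paper's field-valued Darcy experiments, the permeability is a nominal field times $1+b$. The correction $b$ is a combination of spatial modes whose coefficients lie in a Euclidean ball of radius $\rho$. The multiplier $1+b$ is not clipped.

A fixed basis may miss part of the true correction, so it is natural to add modes while keeping $\rho$ fixed. Anonymous (2027) examines this step through the Hessian at the true solution (Corollary 7 there) and through the loss of fixed predictions (Table 30 there). Neither determines what a minimizer can do. At an interior parameter, the Hessian is the same for every size and shape of the ball. A fixed prediction cannot develop fine structure to exploit the new modes.

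We therefore ask: **as the basis is refined at a fixed radius, which equations does compatibility training enforce?** Table 1 gives the answer.

Table 1: Physics enforced in the limit of many modes, for nonnegative permeabilities, any $\rho>0$, and any $d\ge2$. The Euclidean coefficient ball has $s=0$.

| Correction ball $H^s$ | $L^2$ residual | $H^{-1}$ residual |
|---|---|---|
| $0\le s\le 1/2$ | Darcy's law for some tensor below a declared permeability | none |
| $1/2<s<1$ | the declared family | none |
| $s\ge 1$ | the declared family | the declared family |

The closest earlier results are the relaxation theory of conductivity problems (Marino & Spagnolo, 1969; Kohn & Vogelius, 1987) and the perturbation theorem of Bonito et al. (2013). Both assume uniform ellipticity, under which any $s>0$ preserves the declared family in either residual norm. A coefficient ball need not be uniformly elliptic, and this is the source of the thresholds. App. A details these connections.

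**Contributions.** First, we prove a global error bound without ellipticity and obtain the sharp mode budget at a fixed radius (Sec. 2). Second, we compute the limiting losses in Table 1 (Sec. 3). Third, we show that point observations can be bypassed below a further threshold, $s=d/2$, and draw consequences for family design (Sec. 4).

## 2 Mode Budget at a Fixed Radius

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. Predictions lie in $\mathcal V=H^2\cap H^1_0$. Fix a positive nominal permeability $a_0\in C^\infty(\overline\Omega)$ and set

$$a_b=a_0(1+b),\qquad R_b(u)=\nabla\cdot(a_b\nabla u)+1 .$$

The nominal solution $u_0\in\mathcal V$ satisfies $R_0(u_0)=0$. For $s\ge0$ and $\rho>0$, the declared family consists of the real periodic corrections

$$\mathcal U=\Big\{b:\ \|b\|_{H^s}^2:=\sum_{k\in\mathbb Z^d}(1+|k|^2)^s|\hat b_k|^2\le\rho^2\Big\}.$$

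The subfamily $\mathcal U_K$ uses the $p=(2K+1)^d$ modes with $|k|_\infty\le K$. The strong and weak compatibility losses are

$$\mathcal C_K(u)=\min_{b\in\mathcal U_K}\|R_b(u)\|^2,\qquad \mathcal W_K(u)=\min_{b\in\mathcal U_K}\|R_b(u)\|_{H^{-1}}^2 .$$

A superscript $+$ on a family or loss adds the constraint $1+b\ge0$. We write $\mathcal J_K=\mathcal L_{\rm data}+\lambda\mathcal C_K$ with $\lambda>0$, and $T$ for clipping to $[-1,1]$.

A single number decides whether the strong loss confines the prediction:

$$\Lambda=\rho^2S_K,\qquad S_K=\sum_{m=-K}^{K}(1+m^2)^{-s}.$$

The sum is one-dimensional for every $d$.

**Theorem 1 (Sharp mode budget).**

*(i) There is $C=C(d,a_0)$ such that every $u\in\mathcal V$ satisfies*
$$\|T(u-u_0)\|^2\le C\big(\mathcal C_K(u)+\Lambda\big).$$

*(ii) If $\Lambda\ge4^d$, there are $u_n\in\mathcal V$ with $\mathcal C_K^+(u_n)=0$ and $u_n\to+\infty$ in measure on $\Omega$.*

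As $\rho\to0$, the transition occurs at $K\asymp\rho^{-2/(1-2s)}$ for $s<1/2$ and at $\log K\asymp\rho^{-2}$ for $s=1/2$. For $s>1/2$, a small radius supports arbitrarily many modes. The Euclidean ball is uniformly elliptic only while $p<\rho^{-2}$, yet its loss remains informative up to $p\asymp\rho^{-2d}$.

**Corollary 1 (Global error of compatibility training).** *Suppose $\mathcal L_{\rm data}\ge0$ and the true solution $u^\star\in\mathcal V$ has $\mathcal C_K(u^\star)=0$. If $\mathcal J_K(u)\le\mathcal J_K(u^\star)$, then*
$$\|T(u-u^\star)\|^2\le C\big(\Lambda+\mathcal L_{\rm data}(u^\star)/\lambda\big).$$

## 3 Effective Losses and Retained Physics Constraints

This section identifies what remains of the physics as $K\to\infty$. The prediction may change with $K$, so we define the effective loss

$$\overline{\mathcal C}(u)=\inf\Big\{\liminf_{K\to\infty}\mathcal C_K(u_K):\ u_K\in\mathcal V,\ u_K\to u\text{ in }L^2\Big\},$$

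and likewise $\overline{\mathcal C}^+$, $\overline{\mathcal W}$, and $\overline{\mathcal W}^+$. Because the losses decrease in $K$, these are their $\Gamma$-limits (Dal Maso, 1993). In particular, they are lower semicontinuous, and each value is the limit of the losses along some sequence $u_K\to u$.

### 3.1 Strong Residual

We compare the effective loss with the declared loss $\mathcal D$ and an enlarged loss $\mathcal E$:

$$\mathcal D(u)=\inf_{b\in\mathcal U}\|R_b(u)\|^2,\qquad
\mathcal E(u)=\inf_{b\in\mathcal U^+}\ \inf_{0\preceq A\preceq a_bI}\|\nabla\cdot(A\nabla u)+1\|^2 .$$

Here $A$ ranges over measurable symmetric matrix fields. A distribution outside $L^2$ has infinite norm.

**Theorem 2 (Effective strong loss).** *Let $\rho>0$, and let $u\in\mathcal V$ have bounded gradient.*

*(i) If $s>1/2$, then $\overline{\mathcal C}^+(u)=\mathcal D^+(u)$ and $\mathcal D(u)\le\overline{\mathcal C}(u)\le\mathcal D^+(u)$.*

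*(ii) If $0\le s\le1/2$, then $\overline{\mathcal C}^+(u)=\mathcal E(u)$ and $\overline{\mathcal C}(u)\le\mathcal E(u)$.*

In case (ii), thin walls of low permeability have arbitrarily small $H^s$ norm. Arrays of walls can reduce the permeability in any direction by any amount. The constraints that survive are mass conservation, flow from high to low pressure, and an upper bound on permeability.

The next corollary shows that profiling fixed predictions does not reveal this effect.

**Corollary 2 (Uncorrected gain error).** *Let $s\le1/2$, $t>1$, and $\mathcal L_{\rm data}(u)=\|u-tu_0\|^2$. There are $c,C>0$, depending only on $d$ and $a_0$, such that*
$$\mathcal C_K(tu_0)^{1/2}\ge c(t-1)-Ct\rho\qquad\text{for every }K .$$
*Nevertheless, for all $\rho,\lambda>0$, every sequence with $\mathcal J_K(u_K)-\inf\mathcal J_K\to0$ satisfies $u_K\to tu_0$ in $L^2$ and $\mathcal C_K(u_K)\to0$.*

Thus data that overstate the pressure a thousandfold are reproduced with vanishing physics loss, however small the radius and however large the physics weight.

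### 3.2 Weak Residual

For one known elliptic equation, the $H^{-1}$ residual is equivalent to the energy error, which makes it a natural training norm (see, e.g., Zuazua, 2026). After profiling, it is the more fragile of the two norms.

**Theorem 3 (Effective weak loss).** *Let $\rho>0$.*

*(i) If $s\ge1$ and $u\in\mathcal V$ has bounded gradient, then $\overline{\mathcal W}(u)=\inf_{b\in\mathcal U}\|R_b(u)\|_{H^{-1}}^2$. The same holds for $\overline{\mathcal W}^+$ and $\mathcal U^+$.*

*(ii) If $0\le s<1$, then $\overline{\mathcal W}(u)=\overline{\mathcal W}^+(u)=0$ for every $u\in L^2$.*

The weak residual cannot detect a pressure jump across a surface on which the permeability vanishes, even when the jump opposes the flow. A tiny sphere can therefore act as a pump. For $s<1$, the ball contains arrays of pumps that explain any prediction. The two losses have the same zero set at every $K$, yet for $1/2<s<1$ one limit retains all the declared physics and the other retains none.

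## 4 Uncertainty-Family Design

The retained physics must also connect the observations to the rest of the domain. For point observations, this needs more smoothness.

**Proposition 1 (Insulated observations).** *Let $d\in\{2,3\}$, and let $x_1,\dots,x_n\in\Omega$ be distinct.*

*(i) If $s<d/2$, then for every $\rho>0$ and $y\in\mathbb R^n$ there are $u_K\in\mathcal V$ with $u_K(x_j)=y_j$, $\mathcal C_K^+(u_K)\to0$, and $u_K\to u_0$ in $L^2$.*

*(ii) If $s>d/2$ and $\rho$ is sufficiently small, every $L^2$-convergent sequence with bounded $\mathcal C_K(u_K)$ converges locally uniformly.*

In case (i), a minimizing sequence can fit all observations and still converge to the nominal solution. This happens even when the data are exact and the family contains the true equation.

A ridge penalty in the norm of the ball does not remove these failures. The corrections behind Corollary 2, Theorem 3(ii), and Proposition 1(i) all tend to zero in that norm. Changing the shape of the ball does remove them. In two dimensions, any $s>1$ with a small radius avoids all three.

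The learned-basis experiment of Anonymous (2027) draws discrepancies with amplitudes $|k|^{-2.3}$. A Fourier ball shaped like that covariance has $s=2.3$, whereas the Euclidean ball has $s=0$. The covariance-shaped bound mentioned as an option in that paper's App. F.2 can therefore decide whether refinement preserves the physics.

## 5 CONCLUSION

The radius of an uncertainty family does not by itself limit the equations that compatibility training accepts. For Darcy flow, the strong loss confines the prediction when $\rho^2S_K$ is small and ceases to do so when it is large. Under unlimited refinement, the declared family survives exactly for $s>1/2$ with the strong residual and for $s\ge1$ with the weak residual. The number of modes, the shape of the ball, and the residual norm should be chosen together.

## A Related Work

**Profiled physics losses.** Anonymous (2027) gives the local theory for a fixed finite-dimensional family. Kim et al. (2026) profile basis coefficients in inverse problems and impose a positive permeability floor, which excludes our constructions. Langer (2026) studies nonuniqueness caused by finite collocation. The failures here occur with exact integrals.

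**Coefficient perturbation.** Bonito et al. (2013, Theorem 2.1) bound the $H^1$ error by an $L^q$ norm of the coefficient perturbation, divided by the smallest value of the perturbed coefficient. Lemma 3 below controls a weaker error, but its constant is independent of the perturbed coefficient, which may vanish or change sign. Theorem 1(ii) shows that no $H^s$ norm with $s\le1/2$ admits such an estimate.

**Relaxation.** That isotropic media can imitate anisotropic ones is due to Marino & Spagnolo (1969). Kohn & Vogelius (1987) use this effect to relax a coefficient identification problem. There the coefficients oscillate between fixed positive bounds. Here they converge strongly in $H^s$, so the enlargement persists at every radius.

**Borrowed techniques.** We use truncated test functions (Boccardo & Gallouët, 1989), one-dimensional slicing (Ambrosio, 1989; Kolesnikov, 2005), and oscillating test functions (Murat & Tartar, 1997). Thin insulating layers (Brezis et al., 1980) and dilute arrays with a finite collective effect (Cioranescu & Murat, 1997) are also classical. Our contribution is the thresholds, the limiting losses, and the estimate without ellipticity.

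## B Proofs of Formal Statements

**Conventions.** The product Fejér means of $b$ are trigonometric polynomials. They preserve constant lower bounds and do not increase $\|b\|_{H^s}$. They converge in $L^2$, $C^0$, or $C^1$ whenever $b$ belongs to that space. For upper bounds we may therefore use any $C^1$ correction in $\mathcal U^+$ for $\overline{\mathcal C}^+$, and any continuous one for $\overline{\mathcal W}^+$.

If $a$ is smooth and positive on $\overline\Omega$ and $g\in L^2$, the $H_0^1$ solution of $-\nabla\cdot(a\nabla v)=g$ lies in $\mathcal V$. To see this, reflect $v$ and $g$ oddly and $a$ evenly across the faces, and apply interior regularity for Lipschitz coefficients.

### B.1 Mode Budget

**Lemma 1 (Nominal regularity).** *The functions $\nabla u_0$ and $\partial_i^2u_0$, $1\le i\le d$, are bounded.*

*Proof.* Reflection and interior $W^{2,q}$ estimates give $u_0\in C^{1,1/2}(\overline\Omega)$. By the equation, $f=-\Delta u_0\in C^{1/2}(\overline\Omega)$. In terms of the Dirichlet heat semigroup,
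$$u_0=e^{\Delta}u_0+\int_0^1e^{t\Delta}f\,dt .$$
For $t\le1$, the method of images bounds the second derivatives of the kernel by $Ct^{-1-d/2}e^{-c|x-y|^2/t}$. At a point $x$, split $f=(f-f(x))+f(x)$. The first part contributes $O(t^{-3/4})$ to $\partial_i^2e^{t\Delta}f(x)$.

For the second part, $e^{t\Delta}1=\prod_jh(t,x_j)$, where $0\le h\le1$ and $h_{xx}=h_t\le0$. Hence $|\partial_i^2e^{t\Delta}1|\le-h_t(t,x_i)$, whose time integral is at most one. □

**Lemma 2 (Separation of signs).** *Let $a\in C^1(\overline\Omega)$, $u\in\mathcal V$, $g=-\nabla\cdot(a\nabla u)$, and $a^+=\max(a,0)$. For every $z\in H_0^1$,*
$$\int a^+\nabla u\cdot\nabla z=\int_{\{a>0\}}gz .$$
*Consequently, $\int|a||\nabla u|^2\le\|g\|\|u\|$.*

*Proof.* Let $h$ be smooth, zero on $(-\infty,0]$, and one on $[1,\infty)$. Test the equation with $h(a/\delta)z$. The term containing $h'$ is at most $C\int_{\{0<a<\delta\}}|z||\nabla u|$, which vanishes as $\delta\to0$. For the last claim, take $z=u$ and apply the identity to $a$ and $-a$. □

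Define the line norm
$$\|b\|_*^2=\sum_{i=1}^d\int_{(0,1)^{d-1}}\sup_{x_i}|b(x)|^2\,dx_{-i}.$$
For $b$ of degree at most $K$, write $b=\sum_mb_m(x_{-i})e^{2\pi \mathrm imx_i}$. Cauchy–Schwarz gives $\sup_{x_i}|b|^2\le S_K\sum_m(1+m^2)^s|b_m|^2$. Integrating and summing over $i$,
$$\|b\|_*^2\le dS_K\|b\|_{H^s}^2. \tag{1}$$

**Lemma 3 (Perturbation without ellipticity).** *For all $b\in C^1(\overline\Omega)$ and $u\in\mathcal V$,*
$$\|T(u-u_0)\|\le C(d,a_0)\big(\|R_b(u)\|+\|b\|_*\big).$$

*Proof.* Write $a=a_b$, $r=R_b(u)$, $\beta=\|b\|_*$, $z=T(u-u_0)$, and $E=\int a^+|\nabla z|^2$. Let $B_i\subset\Omega$ be the union of the lines in direction $i$ on which $\sup|b|>1/2$. Then $|B_i|\le4\beta^2$ and $\|b\|\le\beta$.

We have $|\nabla z|^2=\nabla(u-u_0)\cdot\nabla z$. Lemma 2 and the equation for $u_0$ therefore give
$$E=-\int_{\{a>0\}}rz-\int_{\{a\le0\}}z+\sum_i\int(a_0-a^+)\,\partial_iu_0\,\partial_iz .$$
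Since $\{a\le0\}\subset B_1$, the first two terms total at most $\|r\|\|z\|+4\beta^2$. Split the $i$th remaining integral into three parts.

- Outside $B_i$ we have $a\ge a_0/2$, so $|a_0-a^+|\le C|b|\sqrt{a^+}$. This part is at most $C\beta\sqrt E$.
- On $B_i$ we have $\int_{B_i}a^+\le C(|B_i|+|B_i|^{1/2}\|b\|)\le C\beta^2$. The part containing $a^+$ is at most $C\beta\sqrt E$.
- The set $B_i$ consists of whole lines, and $z$ vanishes at their ends. Hence $\int_{B_i}a_0\partial_iu_0\,\partial_iz=-\int_{B_i}\partial_i(a_0\partial_iu_0)z\le C\beta^2$ by Lemma 1.

It follows that $E\le2\|r\|\|z\|+C\beta^2$. The one-dimensional Poincaré inequality on the lines outside $B_1$ gives $\|z\|^2\le CE+4\beta^2$. Combining the two bounds and absorbing $\|z\|$ proves the claim. □

*Proof of Theorem 1.* Part (i) follows from Lemma 3 and Eq. 1. For (ii), define
$$\psi_K(t)=S_K^{-1}\sum_{|m|\le K}(1+m^2)^{-s}\cos(2\pi mt).$$
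This function satisfies
$$|\psi_K|\le1,\qquad 1-\psi_K(t)\le C_K\operatorname{dist}(t,\mathbb Z)^2,\qquad\|\psi_K\|_{H^s}=S_K^{-1/2}. \tag{2}$$
Let $1+b=\prod_i(1-\psi_K(x_i))\ge0$. Expand the product and use $1+|k|^2\le\prod_i(1+k_i^2)$ and $S_K\ge1$. This gives $\|b\|_{H^s}\le(2^d-1)S_K^{-1/2}\le\rho$.

For $0<\varepsilon<1$, the correction $(1-\varepsilon)b$ lies in $\mathcal U_K^+$. Its permeability satisfies $\varepsilon a_0\le a\le C(\varepsilon+\operatorname{dist}(x,\partial\Omega)^2)$. Let $u_\varepsilon\ge0$ be its exact solution, and let $\eta=\min(1,\varepsilon^{-1/2}\operatorname{dist}(x,\partial\Omega))$. Testing with $\eta^2/(1+u_\varepsilon)$ yields
$$\int\frac{\eta^2}{1+u_\varepsilon}=\int a\left(\frac{2\eta\nabla\eta\cdot\nabla u_\varepsilon}{1+u_\varepsilon}-\frac{\eta^2|\nabla u_\varepsilon|^2}{(1+u_\varepsilon)^2}\right)\le\int a|\nabla\eta|^2\le C\sqrt\varepsilon .$$
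Thus $u_\varepsilon\to\infty$ in measure. □

*Proof of Corollary 1.* The hypothesis gives $\mathcal C_K(u)\le\mathcal L_{\rm data}(u^\star)/\lambda$. Apply Theorem 1(i) to $u$ and $u^\star$, and use $|T(x+y)|\le|T(x)|+|T(y)|$. □

### B.2 Lower Bounds for the Strong Loss

Let $u$ be as in Theorem 2. Take $u_n\to u$ in $L^2$ whose losses converge to a finite value $\ell$, with minimizing corrections $b_n$. Set
$$a_n=a_{b_n},\qquad\sigma_n=a_n\nabla u_n,\qquad g_n=-\nabla\cdot\sigma_n,\qquad w_n=u_n-u .$$
By Lemma 2, $\int|a_n||\nabla u_n|^2$ is bounded. Since $a_n$ is bounded in $L^2$, the energy $\int|a_n||\nabla w_n|^2$ is also bounded, and $\sigma_n$ is bounded in $L^{4/3}$.

Along a subsequence, $b_n\rightharpoonup b$ in $H^s$, $\sigma_n\rightharpoonup\sigma$ in $L^{4/3}$, and $g_n$ converges weakly in $L^2$. Then $\|\nabla\cdot\sigma+1\|^2\le\ell$. The limit $b$ lies in $\mathcal U$, and in $\mathcal U^+$ if every $b_n$ does. The lower bounds in Theorem 2 now follow from the next lemma.

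**Lemma 4 (Limiting flux).** *(i) If $s>1/2$, then $\sigma=a_b\nabla u$. (ii) If every $a_n\ge0$, then $\sigma=A\nabla u$ for a symmetric field with $0\preceq A\preceq a_bI$.*

*Proof.* (i) Choose $s'\in(1/2,s)$. Then $b_n\to b$ in $H^{s'}$, so Eq. 1 with exponent $s'$ makes $(a_n)$ Cauchy in $\|\cdot\|_*$. Given $\delta>0$, pick a smooth $c$ with $\|a_n-c\|_*\le\delta^2$ for large $n$.

Fix a direction $i$. Let $G_n$ be the union of the lines in that direction on which $\sup|a_n-c|\le\delta$, so that $|\Omega\setminus G_n|\le\delta^2$. Take a smooth $\chi$ with values in $[0,1]$, zero where $|c|\le2\delta$ and one where $|c|\ge3\delta$. Put $m_n=\chi\mathbf 1_{G_n}$.

Where $m_n\ne0$, we have $|a_n-c|\le\delta\le|a_n|$. Therefore
$$|a_n-cm_n|\le|a_n|^{1/2}\big(\delta^{1/2}+(1-m_n)|a_n|^{1/2}\big),\qquad\int(1-m_n)|a_n|\le4\delta+\delta\|a_n\| .$$
Cauchy–Schwarz gives $\|(a_n-cm_n)\partial_iw_n\|_{L^1}\le C\sqrt\delta$. For $\varphi\in C_c^\infty(\Omega)$, integration along lines gives
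$$\int\varphi cm_n\partial_iw_n=-\int_{G_n}\partial_i(\varphi c\chi)\,w_n\to0 .$$
Since $\delta$ is arbitrary, $a_n\nabla w_n\to0$ in distributions. Also $a_n\nabla u\rightharpoonup a_b\nabla u$, which proves (i).

(ii) Let $0\le\varphi\in C_c^\infty(\Omega)$ and $F_n=\{|w_n|<1\}$, so that $|\Omega\setminus F_n|\to0$. Test the equation with $\varphi T(w_n)$. Since $T(w_n)\to0$ in $L^4$, we get $\int_{F_n}\varphi\,\sigma_n\cdot\nabla w_n\to0$. By equi-integrability of $\sigma_n$,
$$\int_{F_n}\varphi a_n|\nabla u_n|^2\to\int\varphi\,\sigma\cdot\nabla u .$$
For $\zeta\in\mathbb Q^d$, we have $a_n|\nabla u_n|^2\ge2\sigma_n\cdot\zeta-a_n|\zeta|^2$. Integrate against $\varphi\mathbf 1_{F_n}$ and pass to the limit. Almost everywhere,
$$\sigma\cdot\nabla u\ge2\sigma\cdot\zeta-a_b|\zeta|^2\qquad\text{for all }\zeta .$$
Where $\sigma\ne0$, this forces $a_b>0$ and $\sigma\cdot\nabla u\ge|\sigma|^2/a_b$. Take $A=\sigma\otimes\sigma/(\sigma\cdot\nabla u)$ there, and $A=0$ elsewhere. □

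### B.3 Upper Bounds for the Strong Loss

**Lemma 5 (Walls of vanishing norm).** *Let $s\le1/2$, and let $b$ be smooth and periodic with $1+b>0$ and $\|b\|_{H^s}<\rho$. Take finitely many disjoint closed cubes $Q_j\subset\Omega$, numbers $\gamma_j\in(0,1)$, and unit vectors $e_j=\nu_j/|\nu_j|$ with $\nu_j\in\mathbb Z^d$. Set*
$$A=a_b\Big(I-\sum_j\gamma_j\mathbf 1_{Q_j}\,e_j\otimes e_j\Big).$$
*If $v\in H_0^1$ solves $-\nabla\cdot(A\nabla v)=g\in L^2$, then $\overline{\mathcal C}^+(v)\le\|1-g\|^2$.*

*Proof.* We first build the corrections. By Eq. 2, the continuous function $\tau\mapsto\int_0^1(1-\tau\psi_L)^{-1}$ equals one at $\tau=0$ and diverges as $\tau\uparrow1$. Also $S_L\to\infty$, because $s\le1/2$. We can therefore choose $\psi_{jn}=\tau\psi_L$, with $L$ large and $0<\tau<1$, such that
$$\|\psi_{jn}\|_{H^s}\le1/n,\qquad\int_0^1(1-\psi_{jn})^{-1}=(1-\gamma_j)^{-1}.$$
Take $\chi_j\in C_c^\infty(\Omega;[0,1])$ with disjoint supports and $\{\chi_j=1\}=Q_j$. Define
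$$\vartheta_{jn}(x)=1-\psi_{jn}(n\nu_j\cdot x),\qquad\theta_n=1-\sum_j\chi_j(1-\vartheta_{jn}),\qquad1+b_n=(1+b)\theta_n .$$
Multiplication by a smooth function is bounded on $H^s$, so $\|b_n-b\|_{H^s}\le Cn^{s-1}$. Thus $b_n\in\mathcal U^+$ for large $n$, and $\theta_n\to1$ in $L^2$. Moreover, $0<\theta_n\le2$ and $\theta_n^{-1}\le1+\sum_j\vartheta_{jn}^{-1}$.

Integrating a mean-zero periodic function gives smooth $h_{jn}$ with
$$\nabla h_{jn}=\big(\vartheta_{jn}^{-1}-(1-\gamma_j)^{-1}\big)e_j,\qquad|h_{jn}|\le C/n . \tag{3}$$
In particular, $\vartheta_{jn}^{-1}\to(1-\gamma_j)^{-1}$ in distributions on $\mathbb R^d$.

We next prove compactness. Let $v_n\in\mathcal V$ solve $-\nabla\cdot(a_b\theta_n\nabla v_n)=g$, and extend it by zero. Choose orthonormal axes, none orthogonal to any $\nu_j$. By periodicity, $\int\theta_n^{-1}\le C$ on every chord of $\Omega$ parallel to one of these axes. On almost every such chord, $\sup v_n^2\le C\int\theta_n|\nabla v_n|^2$.

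The Loomis–Whitney inequality states that $\|w\|_{L^{d/(d-1)}}\le\prod_i\|\sup_{x_i}|w|\|_{L^1}^{1/d}$. Applied to $v_n^2$ in these axes, it gives
$$\|v_n\|_{L^{2d/(d-1)}}^2\le C\int\theta_n|\nabla v_n|^2\le C\|g\|\|v_n\| .$$
All three quantities are therefore bounded. So is $\|\nabla v_n\|_{L^1}$, by Cauchy–Schwarz. Along a subsequence, $v_n\to\tilde v$ in $L^1$, hence in $L^2$, and $\sigma_n=a_b\theta_n\nabla v_n\rightharpoonup\sigma$ in $L^2$.

For $\Phi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,
$$\limsup_n\Big|\int\nabla v_n\cdot\Phi\Big|^2\le C\limsup_n\int_\Omega\theta_n^{-1}|\Phi|^2\le C\|\Phi\|_{L^2(\mathbb R^d)}^2 .$$
Thus $\tilde v\in H^1(\mathbb R^d)$. It vanishes outside $\Omega$, so $\tilde v\in H_0^1(\Omega)$.

It remains to identify $\sigma$. On compact subsets of $\Omega\setminus\bigcup_jQ_j$, the functions $\theta_n$ have a common positive lower bound. There $\nabla v_n$ converges weakly in $L^2$, and $\sigma=a_b\nabla\tilde v$. Inside $Q_j$, for $z\perp e_j$,
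$$\sigma_n\cdot z=a_b\,\partial_z(\theta_nv_n)\to a_b\,\partial_z\tilde v$$
in distributions. For the normal component, test the equation with $\varphi h_{jn}$, where $\varphi$ is smooth and supported inside $Q_j$. Eq. 3 gives
$$\int\varphi\big(a_b\,\partial_{e_j}v_n-(1-\gamma_j)^{-1}\sigma_n\cdot e_j\big)\to0 .$$
Hence $\sigma=A\nabla\tilde v$ almost everywhere, and uniqueness gives $\tilde v=v$. Since $R_{b_n}(v_n)=1-g$, the claim follows. □

*Proof of Theorem 2.* App. B.2 gives the lower bounds, and $\overline{\mathcal C}\le\overline{\mathcal C}^+$ is immediate. Fix $b\in\mathcal U^+$ and $0\preceq A\preceq a_bI$ with $g=-\nabla\cdot(A\nabla u)\in L^2$. If $s>1/2$, assume $A=a_bI$. We must show $\overline{\mathcal C}^+(u)\le\|1-g\|^2$.

We make two reductions. Put $M=a_bI-A$ and $\xi=\nabla u$. Replace $M$ by $M\xi\otimes M\xi/(\xi\cdot M\xi)$, or by zero where $M\xi=0$. This preserves $M\xi$ and, by Cauchy–Schwarz, does not increase $M$. So we may assume $A=a_b(I-\gamma\,e\otimes e)$, with measurable $\gamma\in[0,1]$ and $|e|=1$.

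Next replace $(b,A)$ by $((1-t)b,(1-t)A+ta_0I)$ for small $t>0$. This preserves the form of $A$ and changes $g$ by $O(t)$ in $L^2$. So we may also assume $\|b\|_{H^s}<\rho$, $1+b\ge t$, and $A\succeq c_0I$, where $c_0=t\min a_0$.

Let $b'$ be a Fejér mean of $b$, and set
$$\gamma'=\min(\gamma,\,1-c_0/a_{b'}),\qquad A'=a_{b'}(I-\gamma'e\otimes e).$$
Then $A'\succeq c_0I$ and $|A'-A|\le|a_{b'}-a_b|$ in operator norm. The solution $v'$ for $(A',g)$ satisfies
$$\|\nabla(v'-u)\|\le c_0^{-1}\|(A'-A)\nabla u\|\to0\qquad\text{as }b'\to b .$$
By lower semicontinuity, it suffices to prove the bound at $v'$. If $s>1/2$, then $A'=a_{b'}I$ and the bound is immediate.

If $s\le1/2$, note that $\gamma_0=\sup\gamma'<1$. Approximate $\gamma'e\otimes e$ in measure by sums $\sum_j\gamma_j\mathbf 1_{Q_j}e_j\otimes e_j$ as in Lemma 5, with $\gamma_j\le\gamma_0$. The resulting tensors are uniformly bounded and uniformly elliptic. The same energy estimate and dominated convergence show that their solutions converge to $v'$. Lemma 5 and lower semicontinuity complete the proof. □

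*Proof of Corollary 2.* For $b\in\mathcal U_K$,
$$-\int R_b(tu_0)\,u_0=(t-1)\int a_0|\nabla u_0|^2+t\int a_0b\,|\nabla u_0|^2 .$$
The lower bound follows from $\|b\|\le\rho$ and Lemma 1. Taking $b=0$ and $A=a_0I/t$ gives $\mathcal E(tu_0)=0$. Theorem 2(ii) then gives $\inf\mathcal J_K\to0$, so both terms of $\mathcal J_K(u_K)$ tend to zero. □

### B.4 The Weak Loss

*Proof of Theorem 3(i).* For the upper bound, keep $u$ fixed and use the Fejér means of $b$. For the lower bound, let $u_n\to u$ in $L^2$, and pass to a subsequence along which the minimizing corrections satisfy $b_n\rightharpoonup b$ in $H^s\subset H^1$. For $\varphi\in C_c^\infty(\Omega)$,
$$\langle R_{b_n}(u_n),\varphi\rangle=\int u_n\big(a_{b_n}\Delta\varphi+\nabla a_{b_n}\cdot\nabla\varphi\big)+\int\varphi\ \to\ \langle R_b(u),\varphi\rangle .$$
Hence $\|R_b(u)\|_{H^{-1}}\le\liminf\|R_{b_n}(u_n)\|_{H^{-1}}$. □

The remaining proofs use radial coefficients. Where $\theta>0$, the function $D_i(y)=V(|y|)y_i/|y|$ solves $\nabla\cdot(\theta(|y|)\nabla D_i)=0$ exactly when
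$$F'=(d-1)t^{d-3}\theta V,\qquad F:=t^{d-1}\theta V' . \tag{4}$$

*Proof of Theorem 3(ii).* **One pump.** Let $\theta(t)=\min(1,4|t-\tfrac12|)$. On each side of $t=1/2$, Eq. 4 has a regular singular point with double exponent zero. Near that point, every solution has the form $V_1+V_2\log|t-\frac12|$ with $V_1,V_2$ analytic. Thus $V$ is locally square integrable, $\theta V\to0$, and $F$ has finite one-sided limits.

For $t>1/2$, take the solution equal to $t^{1-d}$ for $t\ge3/4$. For $t<1/2$, start with the solution equal to $t$ for $t\le1/4$. Its $V$ and $F$ are positive and increasing, so $F(\frac12-)>0$. Multiply it by the real constant that makes $F$ continuous at $1/2$.

From now on, gradients are taken off the singular sphere. The field $\theta\nabla D_i$ is bounded and has continuous normal component, so it is divergence-free on $\mathbb R^d$.

**A periodic cell.** Work on $[-\frac12,\frac12]^d$ with $\varepsilon<1/4$. Put $\theta_\varepsilon(y)=\theta(|y|/\varepsilon)$ and $D_i^\varepsilon(y)=\varepsilon^{1-d}D_i(y/\varepsilon)$. Then $D_i^\varepsilon=y_i/|y|^d$ for $|y|\ge\varepsilon$. Let $\chi$ be smooth, equal to one for $|y|\le1/4$, and supported in $|y|<1/2$.

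The function $G_i=\nabla\cdot(\theta_\varepsilon\nabla(\chi D_i^\varepsilon))$ equals $\Delta(\chi y_i/|y|^d)$ for $|y|\ge1/4$ and vanishes elsewhere. It is smooth, has mean zero, and is independent of $\varepsilon$. Let $Z_i$ be a smooth periodic solution of $\Delta Z_i=-G_i$, and define the periodic fields
$$W_i=\chi D_i^\varepsilon+Z_i,\qquad P_i=\theta_\varepsilon\nabla(\chi D_i^\varepsilon)+\nabla Z_i .$$
Then $\nabla\cdot P_i=0$, and $\theta_\varepsilon\nabla W_i-P_i=(\theta_\varepsilon-1)\nabla Z_i\to0$ in $L^2$. Green's formula on $|y|>1/4$ gives $\int y_jG_i=\omega\delta_{ij}$, where $\omega=|\mathbb S^{d-1}|$. So $P_i$ has mean $-\omega\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector.

Direct integration gives $\|W_i\|^2\le C\varepsilon^{2-d}\log(1/\varepsilon)$. Also $|P_i|\le C(\varepsilon+|y|)^{-d}$. For $\alpha\in(0,1)$ and $1/r=1/2+\alpha/d$, it follows that
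$$\|W_i\|+\|P_i\|_{L^r}\le C\varepsilon^{\alpha-d/2}. \tag{5}$$
On the torus, $L^r$ embeds in $H^{-1}$. Each component of $P_i+\omega\mathbf e_i$ is therefore the divergence of a periodic field with $L^2$ norm $O(\varepsilon^{\alpha-d/2})$. Rescaling by an integer $N$ gives
$$\|P_i(N\cdot)+\omega\mathbf e_i\|_{H^{-1}(\Omega)}\le CN^{-1}\varepsilon^{\alpha-d/2}. \tag{6}$$

**An array of pumps.** Since $s<1$, there is $\kappa>d/2-1$ with $s(1+\kappa)<d/2$. Choose $\alpha\in(0,1)$ with $d/2-\alpha<\kappa$, and set $\varepsilon=N^{-1/\kappa}$. Then $N^{-1}\varepsilon^{\alpha-d/2}\to0$.

Define $1+b_N(x)=\theta_\varepsilon(Nx)$, using the periodic extension. Interpolation between $L^2$ and $H^1$ gives
$$\|b_N\|_{H^s}\le C\varepsilon^{d/2}(N/\varepsilon)^s=C\varepsilon^{d/2-s(1+\kappa)}\to0 .$$
Thus $b_N\in\mathcal U^+$ for large $N$.

For $u\in C_c^\infty(\Omega)$ and $q\in C_c^\infty(\Omega;\mathbb R^d)$, let $v_N=u+N^{-1}\sum_iq_iW_i(N\cdot)$. By Eq. 5, $v_N\to u$ in $L^2$, and
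$$\sigma_N:=a_{b_N}\nabla v_N=a_0\nabla u+\sum_ia_0q_iP_i(N\cdot)+o_{L^2}(1).$$
The divergence of the sum is $\sum_iP_i(N\cdot)\cdot\nabla(a_0q_i)$. Eq. 6 therefore gives
$$\nabla\cdot\sigma_N+1\to\nabla\cdot\big(a_0(\nabla(u-u_0)-\omega q)\big)\qquad\text{in }H^{-1}. \tag{7}$$

**Admissible predictions.** Fix $N$. Multiply $v_N$ by a cutoff $\eta_\delta$ that vanishes within distance $\delta$ of the singular spheres, equals one beyond distance $2\delta$, and has $|\nabla\eta_\delta|\le C/\delta$. The coefficient vanishes linearly on the spheres, so $a_{b_N}|\nabla\eta_\delta|\le C_N$.

Since $v_N\in L^2$, dominated convergence gives $\eta_\delta v_N\to v_N$ and $a_{b_N}\nabla(\eta_\delta v_N)\to\sigma_N$ in $L^2$. Each $\eta_\delta v_N$ lies in $H_0^1$, where $\mathcal V$ is dense. Hence $\overline{\mathcal W}^+(u)$ is at most the squared $H^{-1}$ norm of the limit in Eq. 7.

Letting $\omega q\to\nabla(u-u_0)$ in $L^2$ gives $\overline{\mathcal W}^+(u)=0$. Density and lower semicontinuity extend this to all of $L^2$, and $0\le\overline{\mathcal W}\le\overline{\mathcal W}^+$. □

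### B.5 Point Observations

*Proof of Proposition 1.* (i) Choose $\theta\in C^{1,1}$ equal to zero on $[0,\frac12]$, to $(t-\frac12)^2$ on $[\frac12,\frac34]$, and to one on $[1,\infty)$. Take it smooth and positive for $t>1/2$.

Eq. 4 now has exponents $0$ and $-1$ at $t=1/2$, so it has a solution analytic there with $V(\frac12)>0$. Since $F(\frac12)=0$, this solution is positive and increasing. For $t\ge1$ it therefore equals $c_1t+c_2t^{1-d}$ with $c_1>0$. Normalize $c_1=1$, and extend $V$ smoothly to $[0,\frac12]$ with $V=t$ near zero. Put $Y(y)=(V(|y|)/|y|-1)y$.

Take fixed cutoffs $\chi_j\in C_c^\infty(\Omega)$ with disjoint supports, each equal to one near $x_j$. For small $\varepsilon$, set
$$1+b=\prod_j\theta\Big(\frac{|x-x_j|}{\varepsilon}\Big),\qquad v=u_0+\varepsilon\sum_j\chi_j\,\nabla u_0(x_j)\cdot Y\Big(\frac{x-x_j}{\varepsilon}\Big).$$
Interpolation between $L^2$ and $H^2$ gives $\|b\|_{H^s}\le C\varepsilon^{d/2-s}\to0$.

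On $|x-x_j|<\varepsilon$, write $v=\ell+w$, where $w$ is the remainder of the first-order Taylor expansion of $u_0$ at $x_j$. By Eq. 4, $\nabla\cdot((1+b)\nabla\ell)=0$. Also $|\nabla\ell|+|D^2w|\le C$, $|\nabla w|\le C\varepsilon$, and $|\nabla b|\le C/\varepsilon$. Hence $|R_b(v)|\le C$ on these balls.

Outside them, $b=0$ and $Y$ is harmonic, so $|R_b(v)|\le C\sum_j(\varepsilon/|x-x_j|)^d$. Thus $R_b(v)\to0$ and $v\to u_0$ in $L^2$.

Finally, add bumps of bounded height supported in $|x-x_j|<\varepsilon/2$ so that $v(x_j)=y_j$. The residual is unchanged because $a_b=0$ there. Fejér approximation of $b$ and a diagonal sequence prove (i).

(ii) For small $\rho$, Sobolev embedding gives $\|b\|_\infty\le1/2$ on $\mathcal U$. The functions $u_K$ then solve uniformly elliptic equations whose right-hand sides are bounded in $L^2$. Since $2>d/2$, the De Giorgi–Nash estimate bounds them uniformly in a local Hölder norm. The Arzelà–Ascoli theorem proves the claim. □

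## C Limitations

The results concern exact residual integrals, exact boundary conditions, Fourier bases, and unrestricted predictions in $\mathcal V$. They describe the objective and do not show that a particular optimizer finds the constructed predictions. They do not contradict the eight-mode experiments of Anonymous (2027), and we report no experiments.

For the strong loss, the exact formulas require nonnegative permeability. When sign changes are allowed, we prove only the inequalities in Theorem 2, which suffice to locate the threshold. Theorems 2 and 3(i) evaluate the effective losses at predictions with bounded gradient. The endpoint $s=d/2$ of Proposition 1 is not treated.
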